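\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\def\real{\mathbb{R}}
\def\mc{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Compartmental Epidemic Models under Multi-layer Mobility:\\ Attainable Long-run Profiles and Exact Stability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what multi-layer mobility can do to a compartmental epidemic model. Individuals belong to classes that differ only in how they travel between patches, and each class follows its own Continuous Time Markov Chain (CTMC) regardless of health state. The size of the network and the travel rates are unrestricted. For every smooth model driven by $k$ linear statistics of the local population, with heterogeneous patches, we characterize the attainable long-run distributions of these statistics by a test with convex functions. Each such distribution, even one produced by arbitrarily many time-varying layers, is maintained to any accuracy and for any finite time by some network with $k+1$ static layers. Thus two layers suffice for a single force of infection, whereas one layer does not suffice even for the SIS model. The test yields a converse Lyapunov theorem for time averages. For identical patches, we show that the supremum over static networks of the linear growth rate at a uniform endemic equilibrium equals the common quadratic Lyapunov bound of two small matrices. Finally, for every basic reproduction number above one, we give an SIRS model with standard incidence and staged immunity whose endemic equilibrium is stable on every static single-layer network of identical patches, but is destabilized by two layers.
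\end{abstract}

\section{Introduction}

Epidemic models on patchy environments couple local transmission with travel between regions. A single travel pattern describes a real population poorly, since residents, commuters and seasonal workers share the same places but move between them differently. Multi-layer models therefore give each class of individuals its own mobility network.

In this paper, we ask what the layers add. Which epidemic outcomes can they produce? How many layers are needed to produce them? When does a stability property of the local model survive on every multi-layer network?

Class-dependent dispersal appears in the multi-species SEIR model of Arino et al.~\cite{arino}, in the discrete-time multiplex model of~\cite{soriano}, and in the model with frequent and infrequent travelers of~\cite{gao}. Abhishek and Srivastava~\cite{AS} derived the multi-layer SIS model and proved, with Lyapunov functions, that a spectral threshold decides its global behavior. They added class-dependent rates, reducible layers and intervention design in~\cite{AS2}. These works analyze a given disease on a given network. We keep the mobility model of~\cite{AS}, allow a general compartmental model, and let the network vary.

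Convex Lyapunov functions are a classical sufficient tool for systems in which all species diffuse alike~\cite{RRW}. When species move differently, uniform states can lose stability through diffusion or flow~\cite{RM}, also on multilayer networks~\cite{asllani,brechtel}. A common Lyapunov function for the reaction and diffusion matrices excludes the diffusive instability~\cite{ET}. In our setting all compartments of a class move alike and all classes react alike, so the source of instability is different, and so is the relevant pair of matrices.

Our proofs borrow several ideas. The duality between time averages and auxiliary functions for one differential equation is developed in~\cite{TGD}, and the construction of an entropy by a separation argument goes back to~\cite{FL}. The step from an infeasible matrix inequality to a destabilizing operator follows the proof of the Kalman--Yakubovich--Popov (KYP) lemma in~\cite{rantzer}. The main work here is to realize the resulting dual objects as mobility networks with few layers. For this we use martingale couplings~\cite{strassen} and spherical designs~\cite{SZ}.

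This paper makes four contributions. First, we characterize all long-run profiles attainable on networks of unrestricted size, and show that $k+1$ static layers approximate each of them for arbitrarily long times. Second, we deduce that additive convex Lyapunov functions give the exact network-independent bound on the long-run average of any continuous function of the profile variables. Third, for identical patches, we compute the worst linear growth rate over all static networks and over all reversible ones. Fourth, we show that differences in mobility alone can destabilize an endemic state and create further, spatially non-uniform, endemic equilibria. To our knowledge, these converse and realization results are new.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:analysis} contains the main results. Section~\ref{sec:examples} applies them to specific contagions, and Section~\ref{sec:concl} concludes. The constructions of networks are completed in the Appendix.

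\medskip
\noindent{\it Mathematical notation:}
$\Delta_d$ is the probability simplex in $\real^d$. For a square matrix $A$, $\mu(A)$ is the largest real part of its eigenvalues. The superscripts $H$ and $+$ denote the conjugate transpose and the pseudoinverse, and $\succ$, $\succeq$ refer to the semidefinite order. $W_1$ is the Wasserstein distance between probability measures. $\mc U$ is the cone of convex, continuously differentiable functions on $\real^d$.

\section{Compartmental Model under Multi-layer Markovian Mobility}\label{sec:model}

Consider $n$ patches, $m$ classes and $d\ge2$ health states. Class $\alpha$ travels according to a CTMC with generator $Q^\alpha(t)=[q^\alpha_{ij}(t)]$, which is piecewise continuous in time. Let $x_i^\alpha>0$ be the share of the total population that is in class $\alpha$ and patch $i$, and let $p_i^\alpha\in\Delta_d$ be its distribution over health states. Define
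\[
N_i=\sum_\alpha x_i^\alpha,\qquad \bar p_i=\sum_\alpha\frac{x_i^\alpha}{N_i}p_i^\alpha,\qquad y_i=C\bar p_i ,
\]
where $C\in\real^{k\times d}$ is fixed. We call $y_i\in\mc Y:=C\Delta_d$ the \emph{signal} of patch $i$. Each patch has a \emph{type} $\theta_i$ in a compact subset $\Theta$ of a Euclidean space. Individuals in patch $i$ change health state according to a matrix $G(\theta_i,y_i)$. We assume that $G$ is continuously differentiable near $\Theta\times\mc Y$, and that on this set it has non-negative off-diagonal entries and zero column sums. Mass balance gives, as in~\cite{AS},
\begin{subequations}\label{eq:model}
\begin{align}
\dot p_i^\alpha&=G(\theta_i,y_i)p_i^\alpha-\sum_j l^\alpha_{ij}p_j^\alpha,\\
\dot x^\alpha&=(Q^\alpha)^\top x^\alpha,
\end{align}
\end{subequations}
where $L^\alpha=[l^\alpha_{ij}]$ has zero row sums and $l^\alpha_{ij}=-q^\alpha_{ji}x_j^\alpha/x_i^\alpha$ for $j\neq i$. The conditions $x_i^\alpha>0$ and $p_i^\alpha\in\Delta_d$ are preserved in time.

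The SIS model of~\cite{AS} is the case $d=2$, $k=1$, in which $\theta=(\beta,\delta)$ lists the infection and recovery rates and $y$ is the local prevalence. SIRS and SEIRS models, with any number of stages and one force of infection, also have $k=1$.

We call a network \emph{static} if every $Q^\alpha$ is constant and irreducible. Then $x(t)$ converges to a positive vector $x^*$ determined by the class sizes.

\begin{proposition}[\bit{Mobility dissipates convex functions}]\label{prop:diss}
Let $U$ be convex and continuously differentiable on an open convex set containing the $p_i^\alpha$. Along~\eqref{eq:model},
\[
\frac{d}{dt}\sum_{i,\alpha}x_i^\alpha U(p_i^\alpha)\le\sum_{i,\alpha}x_i^\alpha\nabla U(p_i^\alpha)^\top G(\theta_i,y_i)p_i^\alpha .
\]
\end{proposition}
\medskip
\begin{proof}
The left side minus the right side equals
\[
\sum_{\alpha}\sum_{i\ne j}x_j^\alpha q_{ji}^\alpha\big[U(p_i^\alpha)-U(p_j^\alpha)+\nabla U(p_i^\alpha)^\top(p_j^\alpha-p_i^\alpha)\big],
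\]
and each bracket is non-positive by convexity.
\end{proof}

\section{Analysis of the Model under Multi-layer Markovian Mobility}\label{sec:analysis}

We first describe the long-run behavior of the nonlinear model with heterogeneous patches. The \emph{profile} of a solution at time $t$ is the probability measure $\eta_t$ on $\Theta\times\mc Y$ that puts mass $N_i$ at $(\theta_i,y_i)$. For the SIS model, it records how many people are in patches of each type and each prevalence.

A \emph{long-run profile} is a weak limit of $\frac1T\int_0^T\eta_t\,dt$ along a sequence of solutions and horizons $T\to\infty$. The network and the initial state may change along the sequence. Let $\mc R_m$ be the set of long-run profiles obtained with at most $m$ layers, and $\mc R_\infty$ the set obtained with no bound on the number of layers. These sets contain the profile of every equilibrium, and every limiting time average of an oscillating or chaotic solution, on the corresponding networks.

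A single patch with $m$ classes is described by a point $a=(\theta,w,p^1,\dots,p^m)$ of the compact set $\Omega_m=\Theta\times\Delta_m\times(\Delta_d)^m$, where $w$ lists the class shares. Its signal is $y(a)=C\sum_\alpha w_\alpha p^\alpha$. For $U\in\mc U$, define
\begin{align*}
D_U(a)&=\sum_\alpha w_\alpha\nabla U(p^\alpha)^\top G(\theta,y(a))p^\alpha,\\
D^m_U(\theta,y)&=\max\{D_U(a)\;|\;a\in\Omega_m\text{ has type }\theta,\ y(a)=y\}.
\end{align*}
Neither quantity involves a network. By compactness, $D_U^m$ is bounded and upper semicontinuous.

\begin{theorem}[\bit{Attainable long-run profiles}]\label{thm:global}
For the model~\eqref{eq:model}, an integer $m\ge1$, and a probability measure $\eta$ on $\Theta\times\mc Y$, the following statements are equivalent:
\begin{enumerate}
\item $\eta\in\mc R_m$;
\item $\int D_U^m\,d\eta\ge0$ for every $U\in\mc U$;
\item for all $\epsilon,T>0$, some static $m$-layer network has a solution with $x\equiv x^*$ and $W_1(\eta_t,\eta)\le\epsilon$ for all $t\in[0,T]$.
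\end{enumerate}
Moreover, $\mc R_\infty=\mc R_{k+1}$. For the SIS model with two suitable patch types, $\mc R_1\ne\mc R_2$.
\end{theorem}
\medskip
\begin{proof}
Let $\operatorname{osc}U=\max_{\Delta_d}U-\min_{\Delta_d}U$. On any network with at most $m$ layers, Proposition~\ref{prop:diss} gives
\begin{equation}\label{eq:avg}
\frac1T\int_0^T\!\!\int D_U^m\,d\eta_t\,dt\ge-\frac{\operatorname{osc}U}{T}.
\end{equation}
Since $D_U^m$ is upper semicontinuous, weak limits satisfy (ii). Thus (i) implies (ii). Appendix~\ref{app:global} shows that (ii) implies (iii). Letting $\epsilon\to0$ and $T\to\infty$ in (iii) gives (i).

\noindent\textbf{Number of layers:}
Fix $\theta$, $y$ and $p^1,\dots,p^m$. Maximizing $D_U$ over the shares $w\ge0$ with $\sum w_\alpha=1$ and $C\sum w_\alpha p^\alpha=y$ is a linear program with $k+1$ equality constraints. If it is feasible, it has an optimal solution with at most $k+1$ non-zero entries. Hence $D_U^m\le D_U^{k+1}$ for all $m$. So~\eqref{eq:avg} holds with $D_U^{k+1}$ on every network, and each $\eta\in\mc R_\infty$ satisfies (ii) with $m=k+1$.

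\noindent\textbf{One layer is not enough:}
For the SIS model, regard $U$ as a function of the infected fraction. Take a source type $(\beta,\delta)=(24/5,1)$ and a sink type $(1,1)$. Let $\eta$ put mass $2/13$ on sources with prevalence $5/12$, mass $2/13$ on sinks with prevalence $1/2$, and mass $9/13$ on sinks with prevalence $1/3$.

Split the sources into two equal classes with infected fractions $1/2$ and $1/3$. The force of infection there is $2$, so these fractions have drifts $1/2$ and $1$. An unsplit sink with prevalence $y$ has drift $-y^2$. Therefore
\[
13\int D_U^2\,d\eta\ge U'(\tfrac12)\big(\tfrac12-\tfrac24\big)+U'(\tfrac13)\big(1-\tfrac99\big)=0,
\]
and $\eta\in\mc R_2$. For $U(y)=\max(y-5/12,0)^2$, only the sinks with prevalence $1/2$ contribute to $\int D_U^1d\eta$, and their contribution is negative. Hence $\eta\notin\mc R_1$.
\end{proof}

\begin{corollary}[\bit{Converse Lyapunov theorem}]\label{cor:converse}
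For every continuous function $c$ on $\Theta\times\mc Y$,
\begin{multline}\label{eq:dual}
\lim_{T\to\infty}\ \sup\ \frac1T\int_0^T\sum_iN_i\,c(\theta_i,y_i)\,dt\\
=\inf_{U\in\mc U}\ \max_{\Theta\times\mc Y}\ \big(c+D_U^{k+1}\big),
\end{multline}
where the supremum is over all networks and all solutions. The same identity holds if only static networks with $k+1$ layers are allowed.
\end{corollary}
\medskip
\begin{proof}
Let $\Lambda$ be the right side. By~\eqref{eq:avg}, every time average is at most $\max(c+D_U^{k+1})+\operatorname{osc}U/T$. So the upper limit is at most $\Lambda$, and $\Lambda\ge\min c$.

We use the minimax theorem~\cite{fan}: for a function that is affine in each of two variables ranging over convex sets, and continuous in the first, which ranges over a compact set, $\max\inf=\inf\max$. It gives
\[
\Lambda=\max_\pi\ \inf_{U\in\mc U}\int\big(c(\theta,y(a))+D_U(a)\big)\,d\pi(a),
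\]
where $\pi$ ranges over probability measures on $\Omega_{k+1}$. Since $\mc U$ is a cone and $\Lambda$ is finite, a maximizer satisfies $\int D_Ud\pi\ge0$ for all $U$, and $\int c\,d\pi=\Lambda$. Its image on $\Theta\times\mc Y$ satisfies Theorem~\ref{thm:global}(ii). By (iii), the supremum over static $(k+1)$-layer networks is at least $\Lambda$ for every $T$.
\end{proof}

\begin{remark}[\bit{Completeness of Lyapunov techniques}]
Let $c$ be the distance to a closed target set. Then solutions approach the target in time average, uniformly over networks and initial states, if and only if for each $\epsilon>0$ some $U\in\mc U$ satisfies $D^{k+1}_U\le\epsilon-c$. This inequality concerns one patch with $k+1$ classes.
\end{remark}

\begin{remark}[\bit{Scope of the reduction}]
The network in Theorem~\ref{thm:global}(iii) may have many patches of each type and large travel rates. Its state is long-lived, but need not be an exact or stable equilibrium. The theorem bounds the number of layers, and does not bound the number of patches.
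\end{remark}

We now isolate the effect of the layers from that of the environment.

\begin{assumption}\label{ass:id}
All patches have the same type, which we omit. The network is static, and $p^*$ is a positive vector in $\Delta_d$ with $G(Cp^*)p^*=0$.
\end{assumption}

Then $p_i^\alpha\equiv p^*$ is an equilibrium on every network. Identify $\mc T=\{u\in\real^d\;|\;\mathbf 1^\top u=0\}$ with $\real^r$, $r=d-1$. Let $A$ be the restriction of $G(Cp^*)$ to $\mc T$; it describes an individual exposed to a frozen signal. Let $J$ be the Jacobian on $\mc T$ of the well-mixed model $\dot p=G(Cp)p$ at $p^*$.

At the uniform state, $\dot p$ vanishes for every $x$. Perturbations of $x$ therefore decouple at first order, and they decay when the class sizes are fixed. Linear stability is decided by the operator
\begin{equation}\label{eq:lin}
(\mc Ju)_i^\alpha=J\bar u_i+A(u_i^\alpha-\bar u_i)-\sum_jl_{ij}^\alpha u_j^\alpha ,
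\end{equation}
where $\bar u_i$ is the patch average and all coefficients are evaluated at $x^*$.

Let $\gamma^*$ be the infimum of the numbers $\gamma$ for which some $P\succ0$ satisfies
\begin{equation}\label{eq:lmi}
A^\top P+PA\prec2\gamma P,\qquad J^\top P+PJ\prec2\gamma P .
\end{equation}
For $z\in\mathbb C$ and Hermitian $X,Y\succeq0$, not both zero, write
\[
M=(J-zI)X+(A-zI)Y .
\]
Let $\gamma_{\rm rev}$ be the supremum of $\re z$ over the triples $(z,X,Y)$ with $M=M^H\succeq0$. A layer is \emph{reversible} if $x_i^{*\alpha}q^\alpha_{ij}=x_j^{*\alpha}q^\alpha_{ji}$ for all $i,j$.

\begin{theorem}[\bit{Stability of the uniform equilibrium}]\label{thm:local}
For the model~\eqref{eq:model} under Assumption~\ref{ass:id}, the following statements hold:
\begin{enumerate}
\item on every single-layer network, $\mu(\mc J)=\mu(J)$;
\item the supremum of $\mu(\mc J)$ over all networks is $\gamma^*$, and it is approached with two layers and uniform $x^*$;
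\item the supremum over networks with reversible layers is $\gamma_{\rm rev}$, and it is approached with two symmetric layers;
\item if $A$ and $J$ are Hurwitz, have no common invariant subspace except $\{0\}$ and $\mc T$, and $\gamma^*>0$, then there are two-layer networks with equilibria arbitrarily close to $p^*$ in which the signals $y_i$ are not all equal.
\end{enumerate}
\end{theorem}
\medskip
\begin{proof}
With one layer, $\mc J=I\otimes J-L^1\otimes I$. The eigenvalues of $L^1$ include zero and have non-negative real parts, which gives (i). Statement (iv) is proved in Appendix~\ref{app:pattern}.

\noindent\textbf{Upper bounds:}
Let $\mc Ju=zu$ with $u\neq0$. Write $x$ for $x^*$ and put
\[
X=\sum_iN_i\bar u_i\bar u_i^H,\quad Y=\sum_{i,\alpha}x_i^\alpha(u_i^\alpha-\bar u_i)(u_i^\alpha-\bar u_i)^H .
\]
Multiplying~\eqref{eq:lin} on the right by $x_i^\alpha(u_i^\alpha)^H$ and summing gives $M=\sum_{\alpha,i,j}x_i^\alpha l^\alpha_{ij}u_j^\alpha(u_i^\alpha)^H$. Since $x$ is stationary,
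\[
M+M^H=\sum_\alpha\sum_{i\ne j}x_j^\alpha q_{ji}^\alpha(u_i^\alpha-u_j^\alpha)(u_i^\alpha-u_j^\alpha)^H\succeq0 .
\]
If $P$ and $\gamma$ satisfy~\eqref{eq:lmi}, then
\[
0\le\tr P(M+M^H)<2(\gamma-\re z)\tr P(X+Y).
\]
Hence $\re z\le\gamma^*$. For reversible layers $M$ is Hermitian, so $\re z\le\gamma_{\rm rev}$.

\noindent\textbf{Lower bounds:}
The set of feasible $\gamma$ in~\eqref{eq:lmi} is open, so $\gamma^*$ is infeasible. Thus, for $\gamma=\gamma^*$, the linear space of triples
\[
(P,\ 2\gamma P-J^\top P-PJ,\ 2\gamma P-A^\top P-PA)
\]
with $P$ symmetric contains no triple of positive definite matrices. It is therefore orthogonal to a non-zero triple $(Z,X,Y)$ of positive semidefinite matrices. This says that $M+M^\top=Z$ for $z=\gamma^*$; in particular, $X$ and $Y$ are not both zero.

It now suffices to prove the following claim. If $M+M^H\succeq0$, then two-layer networks with uniform $x^*$ have eigenvalues arbitrarily close to $z$, and the layers can be taken symmetric when $M=M^H$. We use the next lemma, proved in Appendix~\ref{app:lemma}.

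\begin{lemma}\label{lem:real}
Let $K_1,K_2\in\real^{s\times s}$, $s\ge2$, satisfy $K_\alpha+K_\alpha^\top\succ0$. There are vectors $\xi_1,\dots,\xi_n$ that span $\real^s$ and sum to zero, and matrices $L^1,L^2$ with negative off-diagonal entries and zero row and column sums, such that $\sum_jl^\alpha_{ij}\xi_j=K_\alpha\xi_i$ for all $i,\alpha$. If $K_\alpha$ is symmetric, so is $L^\alpha$.
\end{lemma}
\medskip

For $V=[V_1,V_2]\in\mathbb C^{r\times2r}$, define $\mc AV=[JV_1,AV_2]$. Put
\[
V_0=[X^{1/2},Y^{1/2}],\quad W=\mc AV_0-zV_0,\quad \Pi=V_0^+V_0 ,
\]
so that $WV_0^H=M$. If $V_0^Hv=0$, then $Mv=0$, and $M+M^H\succeq0$ forces $M^Hv=0$. So the range of $M$ lies in that of $V_0$. Consequently $K_0=V_0^+M(V_0^+)^H$ satisfies $V_0K_0=W\Pi$.

Let $K_t=K_0+t(I-\Pi)$ and consider the linear map $V\mapsto\mc AV-VK_t$. Divide its characteristic polynomial by $t^{r\operatorname{rank}(I-\Pi)}$ and let $t\to\infty$. The limit is the characteristic polynomial of the map $V\mapsto(\mc AV-VK_0)\Pi$ on the subspace $\{V=V\Pi\}$. This map sends $V_0$ to $zV_0$. Taking $K=K_t+\epsilon I$ with $t$ large and $\epsilon>0$ small, we obtain $z'$ as close to $z$ as we wish, and $V\ne0$, with
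\begin{equation}\label{eq:eig}
\mc AV-VK=z'V,\qquad K+K^H\succ0 .
\end{equation}
If $M$ is Hermitian, so is $K$.

Let $\Sigma=\operatorname{diag}(I_r,-I_r)$. Apply Lemma~\ref{lem:real} to $K$ and $\Sigma K\Sigma$, viewed as real linear maps of $\mathbb C^{2r}\cong\real^{4r}$. Take $Q^\alpha=-(L^\alpha)^\top$ and $x_i^\alpha=1/(2n)$, and set
\begin{equation}\label{eq:u}
u_i^1=V\xi_i,\qquad u_i^2=V\Sigma\xi_i .
\end{equation}
Then $u\ne0$, $\bar u_i=[V_1,0]\xi_i$, and $u_i^\alpha-\bar u_i=\pm[0,V_2]\xi_i$. By~\eqref{eq:lin},
\[
(\mc Ju)_i^1=(\mc AV-VK)\xi_i,\quad(\mc Ju)_i^2=(\mc AV-VK)\Sigma\xi_i .
\]
Hence $\mc Ju=z'u$, which proves the claim.
\end{proof}

When $k=1$, we have $J=A+bC$ for some $b\in\mc T$. The transfer function from the signal to the response of an individual is $H(z)=C(zI-A)^{-1}b$.

\begin{corollary}[\bit{Single force of infection}]\label{cor:circle}
Under Assumption~\ref{ass:id}, let $k=1$ and let $A$ be Hurwitz. The following statements hold:
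\begin{enumerate}
\item if $\re H(\ii\omega)<1$ for all real $\omega$, then $\gamma^*<0$, so $p^*$ is locally exponentially stable on every network;
\item if $\re H(\ii\omega)>1$ for some real $\omega$, then $\gamma^*>0$, and two equal classes circling a suitable ring in opposite directions give $\mc J$ a positive real eigenvalue.
\end{enumerate}
\end{corollary}
\medskip
\begin{proof}
The first statement is the classical circle criterion. By the strict KYP lemma~\cite{rantzer}, the frequency condition gives a symmetric $P$ with $2u^\top P(Au+bv)+v(Cu-v)<0$ for all $(u,v)\ne0$. The choices $v=0$ and $v=Cu$ give~\eqref{eq:lmi} with $\gamma=0$, and $P\succ0$ because $A$ is Hurwitz.

For the second statement, we may assume $\omega>0$. On a ring of $n$ patches, let class $1$ jump from $j$ to $j+1$, and class $2$ from $j$ to $j-1$, both at rate $q=n\omega/(2\pi)$. With $\zeta=e^{2\pi\ii/n}$, the vector $(\zeta^j)_j$ is an eigenvector of $L^1$ and $L^2$, with eigenvalues $\kappa_1=q(1-\zeta^{-1})$ and $\kappa_2=\overline{\kappa_1}$. We have $\re\kappa_1\ge0$, and $\kappa_1\to\ii\omega$ as $n\to\infty$. Fix $n$ with $\re H(\kappa_1)>1$. Since $H$ vanishes at infinity, $\re H(z+\kappa_1)=1$ for some $z>0$. The vectors $u_j^\alpha=\zeta^j((z+\kappa_\alpha)I-A)^{-1}b$ then satisfy $C\bar u_j=\zeta^j$ and $\mc Ju=zu$.
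\end{proof}

\begin{remark}[\bit{Influence of the layers}]
With one layer, travelers carry their health states and the signal together. With two layers, a class can be exposed to a signal generated by people who move differently, and $A$ enters the dynamics alongside $J$. The sign of $\gamma^*$ is decided by matrix inequalities of size $d-1$, whatever $n$ and $m$ are. We leave the boundary case $\gamma^*=0$ undecided.
\end{remark}

\section{Illustrations}\label{sec:examples}

We begin with an SIRS model on identical patches. Susceptibles are infected at rate $\beta y$, where $y$ is the local prevalence. Infected individuals recover at rate $\delta$, pass through $\ell$ immune stages at rate $1$ each, and become susceptible again. For $R_0=\beta/\delta>1$, the well-mixed model has a unique endemic equilibrium $p^*$. It is known to oscillate for some parameters when $\ell\ge3$~\cite{HSD}. The instability below occurs at parameters for which it is stable.

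\begin{proposition}[\bit{SIRS model with staged immunity}]\label{prop:sirs}
On static networks of identical patches with $R_0>1$, the following statements hold:
\begin{enumerate}
\item if $\ell=1$, every solution with some initial infection converges to the uniform state $p^*$;
\item if $\ell\le2$, then $\gamma^*<0$;
\item for every $R_0>1$ there is an $\ell$ such that, for all large $\delta$ and $\beta=R_0\delta$, the state $p^*$ is locally exponentially stable on every single-layer network but unstable on a two-layer ring. Some two-layer networks then have non-uniform endemic equilibria. One may take $\ell=3$ if $R_0<2/\sqrt3$.
\end{enumerate}
\end{proposition}
\medskip
\begin{proof}
For (i), we use a Volterra-type function, as in~\cite{KW}. Write $p=(p_S,p_I,p_R)$ and $v_j=p_j-p_j^*\log p_j$, and let $U=v_S+v_I+p_I^*v_R$. Put $\sigma=p_S/p_S^*$, $\iota=p_I/p_I^*$, $\varrho=p_R/p_R^*$ and $\bar\iota=y/p_I^*$. Then
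\[
G(y)p=\delta p_I^*\,(\varrho-\bar\iota\sigma,\ \bar\iota\sigma-\iota,\ \iota-\varrho)^\top .
\]
Using $p_I^*(\iota-\varrho)=1-p_S-(1-p_S^*)\varrho$, we get
\begin{multline*}
\frac{\nabla U^\top G(y)p}{\delta p_I^*}=\bar\iota-\iota+2-\frac1\sigma-\frac{\bar\iota\sigma}{\iota}\\
+(1-p_S)(\varrho-1)\Big(\frac1\varrho-\frac1\sigma\Big).
\end{multline*}
The inequality of arithmetic and geometric means gives $(\varrho-1)(1/\varrho-1/\sigma)\le(1-\sigma^{-1/2})^2$ and $2\sigma^{-1/2}+\bar\iota\sigma/\iota\ge3(\bar\iota/\iota)^{1/3}$. So the right side is at most
\[
\bar\iota-\iota+3-3(\bar\iota/\iota)^{1/3}-\big(\sqrt{p_S}-\sqrt{p_S^*}\big)^2 .
\]
Average over the classes of a patch, where $\bar\iota$ is the mean of $\iota$. By Jensen's inequality the average is non-positive. Equality forces $\sigma=1$ and then $\varrho=\sqrt\sigma=1$ in every class.

By irreducibility, all $p_i^\alpha(t)$ are positive for $t>0$. Since $x\to x^*$ and $U$ tends to infinity at the boundary, Proposition~\ref{prop:diss} keeps them in a compact subset of the interior. LaSalle's principle gives (i).

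For the other statements, let $\lambda=\beta p_I^*=(R_0-1)/(\ell+1/\delta)$. The matrix $A$ is Hurwitz because $G(Cp^*)$ is irreducible. Eliminating the susceptible and immune states from the linearization gives
\[
\frac1{H(z)}=1+\frac{z+\lambda}{\delta}+\lambda\psi(z),\qquad\psi(z)=\sum_{j=1}^\ell(1+z)^{-j}.
\]
For $\ell\le2$ we have $\re\psi(\ii\omega)>0$, so $|H(\ii\omega)|<1$. Corollary~\ref{cor:circle} gives (ii).

For (iii), note that $H$ has degree $\ell+1=\dim\mc T$, so $(A,b,C)$ is controllable and observable. A common invariant subspace of $A$ and $J$ either contains $b$ or lies in $\ker C$, and is therefore trivial. The characteristic polynomial of $J$ is
\[
(z+\lambda)(1+z)^\ell+\lambda\delta\sum_{j=0}^{\ell-1}(1+z)^j .
\]
Fix $R_0$ and $\ell\ge2$, and let $\delta\to\infty$. Then $\ell-1$ roots tend to the points $e^{2\pi\ii j/\ell}-1$, $0<j<\ell$, which have negative real parts and sum to $-\ell$. The other two roots solve a real quadratic equation. Their sum tends to $-(R_0-1)/\ell$ and their product tends to $+\infty$. Hence $J$ is Hurwitz for large $\delta$.

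In the same limit, $1/H\to1+(R_0-1)\psi/\ell$. So $\re H(\ii\omega)>1$ for large $\delta$ whenever
\[
R_0-1<-\re\big(\ell/\psi(\ii\omega)\big).
\]
For $\ell=3$, we have $1/\psi=z+1/(z^2+3z+3)$, and the maximum of the right side is $2/\sqrt3-1$. For $\omega=\vartheta/\ell$ with $0<\vartheta<2\pi$, the right side tends to $-\frac\vartheta2\cot\frac\vartheta2$ as $\ell\to\infty$, which is unbounded as $\vartheta\to2\pi$. Corollary~\ref{cor:circle}(ii) and Theorem~\ref{thm:local}(i),(iv) complete the proof.
\end{proof}

Next, we show that for some contagions two patches and symmetric travel are enough. Consider a rumor with ignorants $S$, spreaders $I$ and correctors $R$, and let $p^*=(10,4,1)/15$. The transitions $S\to I$, $S\to R$, $I\to R$ and $R\to S$ have rates
\[
2(\bar p_I/p_I^*)^2,\qquad 4\bar p_R/p_R^*,\qquad 5\bar p_R/p_R^*,\qquad 60 .
\]
In the coordinates $(p_I,p_R)$,
\[
A=\begin{bmatrix}-7&-2\\1&-64\end{bmatrix},\qquad J=\begin{bmatrix}3&-22\\1&-4\end{bmatrix},
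\]
and both are Hurwitz. Let two classes with shares $w$ and $1-w$ switch between two patches at rates $q_1$ and $q_2$. With $B=J-A$, perturbations of opposite signs in the two patches evolve under
\[
\begin{bmatrix}A+wB-2q_1I&(1-w)B\\wB&A+(1-w)B-2q_2I\end{bmatrix}.
\]
As $q_1\to0$ and $q_2\to\infty$, its determinant divided by $4q_2^2$ tends to $\det(A+wB)=10(6w-5)(10w-9)$. A real $4\times4$ matrix with negative determinant has a positive eigenvalue. Thus, if between one tenth and one sixth of the population travels often enough and the rest rarely enough, the symmetric equilibrium is unstable. It is stable whenever everyone travels at the same rate.

\section{Conclusions}\label{sec:concl}

We characterized the long-run profiles of compartmental epidemic models under mobility that is independent of health state. When the number of patches is unrestricted, one convexity test describes them all, and $k+1$ static layers approximate each of them for arbitrarily long times. For identical patches, a common quadratic Lyapunov bound gives the worst growth rate at a uniform equilibrium, and a second layer can destabilize a state that no single layer can. The corresponding questions for a prescribed graph or for bounded travel rates remain open.

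\appendix
\subsection{Proof of Theorem~\ref{thm:global}: (ii) implies (iii)}\label{app:global}

We use the following result.

\begin{theorem}[\bit{Martingale coupling, \cite{strassen}}]\label{thm:strassen}
Let $\rho$ and $\hat\rho$ be probability measures on a compact convex subset of $\real^d$, with $\int U d\rho\le\int Ud\hat\rho$ for every continuous convex $U$. Then there are random vectors $Z\sim\rho$ and $\hat Z\sim\hat\rho$ with $\mathbb E[\hat Z\,|\,Z]=Z$.
\end{theorem}
\medskip

On $\Delta_d$, continuous convex functions are uniform limits of members of $\mc U$, so it is enough to test with $\mc U$.

\noindent\textbf{A population of patches:}
Consider the probability measures $\pi$ on $\Omega_m$ whose image under $a\mapsto(\theta,y(a))$ is $\eta$. They form a weakly compact convex set. For each $U$, a Borel selection of the maximizers in the definition of $D_U^m$ gives such a measure with $\int D_Ud\pi=\int D_U^md\eta\ge0$. By the minimax theorem, a single $\pi$ satisfies $\int D_Ud\pi\ge0$ for all $U\in\mc U$.

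After averaging over permutations of the classes, we may assume that $\pi$ is invariant under them. Then each $\pi^\alpha:=m\,w_\alpha\pi$ is a probability measure. With $g^\alpha(a)=G(\theta,y(a))p^\alpha$, symmetry gives
\begin{equation}\label{eq:each}
\int\nabla U(p^\alpha)^\top g^\alpha\,d\pi^\alpha=\int D_U\,d\pi\ge0
\end{equation}
for every class $\alpha$ and every $U\in\mc U$.

\noindent\textbf{Travel that cancels the reaction:}
Take $h>0$ so small that $I+hG$ is always a non-negative matrix, and put $\hat p^\alpha=p^\alpha+hg^\alpha\in\Delta_d$. Convexity and~\eqref{eq:each} give $\int U(\hat p^\alpha)d\pi^\alpha\ge\int U(p^\alpha)d\pi^\alpha$. Let $(Z,\hat Z)$ be the coupling of the laws of $p^\alpha$ and $\hat p^\alpha$ under $\pi^\alpha$ provided by Theorem~\ref{thm:strassen}.

Given $(Z,\hat Z)$, draw $a$ from $\pi^\alpha$ conditioned on $\hat p^\alpha(a)=\hat Z$. Independently, draw $a'$ from $\pi^\alpha$ conditioned on $p^\alpha(a')=Z$. Call the resulting law $\mathbb P^\alpha$. Both $a$ and $a'$ have law $\pi^\alpha$, and $\mathbb E^\alpha[\hat p^\alpha(a)\,|\,a']=p^\alpha(a')$. Therefore
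\begin{equation}\label{eq:cancel}
\mathbb E^\alpha\big[\hat p^\alpha(a)-\hat p^\alpha(a')\,\big|\,a'\big]=-h\,g^\alpha(a').
\end{equation}

\noindent\textbf{A finite network:}
Partition $\Omega_m$ into finitely many Borel sets of diameter at most $h^2$. Let $B_1,\dots,B_n$ be those of positive measure; these are the patches. Choose $a_i\in B_i$, give patch $i$ the type $\theta_i$ of $a_i$, and set
\begin{gather*}
x_i^\alpha=\int_{B_i}w_\alpha\,d\pi,\qquad \hat p_i^\alpha=\hat p^\alpha(a_i),\\
\phi_{ji}^\alpha=\frac1{mh}\,\mathbb P^\alpha(a\in B_j,\ a'\in B_i).
\end{gather*}
Then $N_i=\pi(B_i)>0$, and the flows are balanced: $\sum_j\phi_{ji}^\alpha=\sum_j\phi_{ij}^\alpha=x_i^\alpha/h$.

Below, implied constants depend only on $G$, $C$ and $m$. The signal $\hat y_i$ computed from $x_i^\alpha$ and $\hat p_i^\alpha$ is within $O(h)$ of $y(a)$ for all $a\in B_i$. So the profile of this state is within $O(h)$ of $\eta$ in $W_1$. The function $\hat p^\alpha$ varies by $O(h^2)$ on each $B_i$. Hence~\eqref{eq:cancel} gives
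\begin{align*}
\sum_j\phi^\alpha_{ji}(\hat p_j^\alpha-\hat p_i^\alpha)&=-\int_{B_i}g^\alpha w_\alpha\,d\pi+O(h)\,x_i^\alpha\\
&=-x_i^\alpha G(\theta_i,\hat y_i)\hat p_i^\alpha+O(h)\,x_i^\alpha .
\end{align*}
It follows that the total residual
\[
e=\sum_{i,\alpha}\Big|x_i^\alpha G(\theta_i,\hat y_i)\hat p_i^\alpha+\sum_j\phi_{ji}^\alpha(\hat p_j^\alpha-\hat p_i^\alpha)\Big|
\]
is $O(h)$.

Now add $\tau>0$ to every $\phi^\alpha_{ji}$, and replace $x_i^\alpha$ by $(1-\tau)x_i^\alpha+\tau N_i/m$. The flows stay balanced. By continuity, the estimates on $e$ and on the profile persist for small $\tau$. The rates $q_{ji}^\alpha=\phi_{ji}^\alpha/x_j^\alpha$, $j\neq i$, define a static $m$-layer network for which $x$ is stationary.

\noindent\textbf{The state is long-lived:}
Use the norm $\|v\|=\sum_{i,\alpha}x_i^\alpha|v_i^\alpha|$. In this norm, the right side of the $p$-equation in~\eqref{eq:model} has size $e$ at $\hat p$. Each $\exp(-tL^\alpha)$ is a stochastic matrix with invariant row vector $(x^\alpha)^\top$, so it does not expand the norm. For any two states,
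\[
\sum_iN_i|y_i-y_i'|\le|C|\,\|p-p'\| .
\]
Hence the reaction term has a Lipschitz constant $\kappa$ that does not depend on the network. For the solution starting at $\hat p$, variation of constants and Gronwall's inequality give $\|p(t)-\hat p\|\le e\,t\exp(\kappa t)$. Thus $W_1(\eta_t,\eta)=O\big(h(1+T\exp(\kappa T))\big)$ on $[0,T]$. Choosing $h$ small proves (iii).

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:lemma}

For large $\kappa$, both matrices $S_\alpha=I-K_\alpha/\kappa$ have spectral norm below one. Let $\varphi(t)=c_\ell(1+t)^\ell$, normalized so that $\varphi(\xi^\top\zeta)$ has mean one when $\xi$ is uniform on the unit sphere of $\real^s$ and $|\zeta|=1$. By symmetry, the mean of $\varphi(\xi^\top\zeta)\xi$ is $\rho_\ell\zeta$ for a scalar $\rho_\ell$. The weight concentrates at $\xi=\zeta$ as $\ell\to\infty$, so $\rho_\ell\to1$. Fix $\ell\ge1$ with $\rho_\ell>\max_\alpha\|S_\alpha\|$.

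By~\cite{SZ}, there are finitely many unit vectors $\xi_1,\dots,\xi_n$ over which the average of every polynomial of degree at most $\ell+1$ equals its mean over the sphere. They sum to zero and span $\real^s$. For an orthogonal matrix $O$, the matrix $P_O$ with entries $\varphi(\xi_j^\top O\xi_i)/n$ is therefore doubly stochastic, and $\sum_j(P_O)_{ij}\xi_j=\rho_\ell O\xi_i$. It is symmetric if $O$ is.

By the singular value decomposition, $S_\alpha/\rho_\ell$ is a finite sum $\sum_Oc_OO$ of orthogonal matrices with $c_O\ge0$ and $\sum c_O<1$. If $S_\alpha$ is symmetric, its spectral decomposition allows every $O$ to be symmetric. The matrix
\[
P^\alpha=\sum_Oc_OP_O+\Big(1-\sum_Oc_O\Big)\frac{\mathbf 1\mathbf 1^\top}{n}
\]
is positive and doubly stochastic, and $\sum_jP^\alpha_{ij}\xi_j=S_\alpha\xi_i$. Take $L^\alpha=\kappa(I-P^\alpha)$.

\subsection{Proof of Theorem~\ref{thm:local}(iv): Existence of non-uniform equilibria}\label{app:pattern}

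We first show that, for $z=0$, some real $X,Y\succeq0$ give $M+M^\top\succ0$. Otherwise, separation gives a non-zero $P\succeq0$ with $A^\top P+PA\preceq0$ and $J^\top P+PJ\preceq0$. If $Pv=0$, both quadratic forms vanish at $v$, so $PAv=PJv=0$. Thus $\ker P$ is a common invariant subspace, and $P\succ0$. This contradicts $\gamma^*>0$.

For these $X$ and $Y$, the matrix $V_0$ has full row rank, since $V_0^\top v=0$ implies $v^\top Mv=0$. The real matrix $K=V_0^+W+t(I-\Pi)$ satisfies $V_0K=W=\mc AV_0$. Moreover, $\Pi K\Pi=K_0$ has a positive definite symmetric part on the range of $\Pi$. So $K+K^\top\succ0$ for large $t$, and~\eqref{eq:eig} holds with $V=V_0$ and $z'=0$. Lemma~\ref{lem:real} with $s=2r$, together with~\eqref{eq:u}, gives a two-layer network and a real $u$ with $\mc Ju=0$. In each layer, the vectors $u_i^\alpha$ sum to zero and span $\mc T$.

Let $p_i^\alpha=p^*+\epsilon u_i^\alpha+v^\alpha$ with $v^1,v^2\in\mc T$, and consider the equations $\sum_iG(y_i)p_i^\alpha=0$ for $\alpha=1,2$. At $\epsilon=0$, $v=0$, their derivative in $\epsilon$ vanishes. Their derivative in $v$ is $n\big(J\bar v+A(v^\alpha-\bar v)\big)$, which is invertible. The implicit function theorem gives a solution $v^\alpha=o(\epsilon)$. The residuals
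\[
e_i^\alpha=G(y_i)p_i^\alpha-\sum_jl_{ij}^\alpha p_j^\alpha
\]
are then $o(\epsilon)$, because $\mc Ju=0$, and they sum to zero in each layer. In coordinates on $\mc T$, define
\[
E^\alpha_{ij}=\frac1\epsilon\,(e_i^\alpha)^\top\Big(\sum_{j'}u_{j'}^\alpha(u_{j'}^\alpha)^\top\Big)^{-1}u_j^\alpha .
\]
The matrix $E^\alpha$ has zero row and column sums, tends to zero with $\epsilon$, and satisfies $\sum_jE^\alpha_{ij}p_j^\alpha=e_i^\alpha$. For small $\epsilon$, the matrices $L^\alpha+E^\alpha$ still have negative off-diagonal entries. They define a static network with uniform $x^*$ on which $p$ is an exact equilibrium.

Finally, $y_i=Cp^*+C\bar v+\epsilon C\bar u_i$ and $\sum_i\bar u_i=0$. If the signals were all equal, then $C\bar u_i=0$ and hence $(J-A)\bar u_i=0$ for all $i$. Each $u^\alpha$ would be a null vector of $I\otimes A-L^\alpha\otimes I$, which is impossible because this matrix is Hurwitz.

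\end{document}
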